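# A short proof of selective inference for pruned interaction trees with known unequal variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamura (2026b) showed that a split in a generalized least-squares (GLS) interaction tree survives fixed-penalty pruning exactly when it is grown and one further quadratic inequality holds. Exact conditional tests and intervals follow, and conditioning on the whole tree leaves them unchanged. We give a short, self-contained proof of these three results, with the same assumptions, explicit threshold and tie rules. Along a path, the pruning recursion is a reflected walk, so one telescoping sum gives the survival criterion at any fixed outcome vector. The threshold and the rest of the tree are computed from scores that do not vary with the target statistic. One Gaussian calculation then covers both path and full-tree conditioning. The argument needs no node-by-node comparison of two runs of the algorithm, no induction on the signs of pruning values and no optimization over subtrees.

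## 1 Introduction

Participants in a randomized controlled trial (RCT) may differ in how much they gain from treatment. Interaction trees search for such differences by repeatedly splitting the sample where a treatment-by-subgroup interaction is strongest and then pruning weak branches (Su et al., 2009; Steingrimsson and Yang, 2019). A reported split has therefore passed two outcome-dependent screens. A test that reuses the outcomes must allow for both.

Selective inference does so by conditioning on the selection event (Fithian et al., 2014; Lee et al., 2016). For a Gaussian linear contrast, the task is to find the section of that event along a line. Tree-Values solves this problem for pruned regression trees (Neufeld et al., 2022). Later work treats unpruned trees with binary outcomes (Nakamura, 2026a) and comparisons between competing splits (Tran and Hooker, 2026).

For covariate-adjusted interaction trees with known diagonal covariance, the problem was solved by Nakamura (2026b). The main result has three parts, Theorems 1–3 of that paper: an exact survival threshold, a truncated-normal pivot, and the equivalence of retained-path and full-tree conditioning. Its proof compares the algorithm, run at a perturbed outcome, with a forced completion of the path, evaluated at a different outcome. Grown trees, pruning values and pruned trees are matched by separate inductions. An appendix gives a second route through the optimal values of two classes of subtrees.

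We prove all three parts using two simplifications. First, we keep the amount that the pruning recursion adds whenever it replaces a negative value by zero. The recursion can then be summed along the path without knowing any signs, and both directions of the survival criterion can be read from the sum. Second, we compare the algorithm with the completion only at the *same* outcome vector, where agreement is a substitution in the definition. The outcome is changed afterwards, inside a function whose inputs are unaffected by the change. The theorems and the weighted orthogonality behind them are due to Nakamura. Our contribution is the proof, which uses no result of that paper as an input.

Section 2 fixes the model and notation, and Section 3 describes the procedure. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the proofs. Appendix B compares them with earlier arguments and gives a formula for all thresholds of a fitted tree.

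## 2 Problem setup and interaction trees

### 2.1 RCT setting

Participant $i=1,\ldots,n$ has covariates $X_i\in\mathbb R^p$, treatment $A_i\in\{0,1\}$ and outcome $Y_i$. The design $(X,A)$ is held fixed, and every probability is conditional on it. Two matrices are specified without using $Y$. One is a baseline basis $B$, which contains an intercept column and may be rank deficient. The other is a positive diagonal matrix $V$. Put $W=V^{-1}$.

**Assumption 1 (Gaussian sampling).** $Y\sim N_n(\mu,\sigma^2V)$, where $\mu\in\mathbb R^n$ is arbitrary and $\sigma>0$ and $V$ are known.

### 2.2 Interaction trees

We identify a *node* with its history, the sequence of splits and left or right turns leading to it from the root. Every history permitted by the design counts as a node, whether or not a particular outcome vector leads there.

Each node $w$ has a covariate region and an ordered list $\mathcal S_w$ of eligible splits. A split $s\in\mathcal S_w$ records its node, variable, threshold and orientation. It divides the region $R_s$ of its node between two children, $sL$ and $sR$, and $h_s$ is the indicator of the left child. A labeled tree is recorded as the set of its splits, so the root-only tree is $\varnothing$. A statement about a vector "on $R$" refers to the coordinates $i$ with $X_i\in R$.

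## 3 Selective inference procedure

This section restates the procedure of Nakamura (2026b).

### 3.1 Interaction-tree construction and target contrasts

On $R_s$, regress the coordinatewise product $A\odot h_s$ on $[B,A,h_s]$ by least squares with weights $W_{ii}$. Let $v_s\in\mathbb R^n$ equal the residual on $R_s$ and zero elsewhere. Eligibility requires $v_s\ne0$. The score $G_s$ and contrast $\eta_s$ are given by

$$
d_s^2=v_s^{\mathsf T}Wv_s,\qquad
G_s(y)=\frac{(v_s^{\mathsf T}Wy)^2}{d_s^2},\qquad
\eta_s=\frac{Wv_s}{d_s^2}.
\tag{1}
$$

**Assumption 2 (Deterministic local growth).** The lists $\mathcal S_w$ are finite, do not depend on the outcomes, and are empty at a fixed finite depth. If $\mathcal S_w$ is empty, set $H_w(y)=\varnothing$. Otherwise the *winner* at $w$ is the first $s\in\mathcal S_w$ maximizing $G_s(y)$, and

$$
H_w(y)=\{s\}\cup H_{sL}(y)\cup H_{sR}(y).
\tag{2}
$$

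The grown tree is $\widehat H(y)=H_{\rm root}(y)$.

Stopping rules and the removal of duplicate candidates use only the design, so they are absorbed into the lists.

**Assumption 3 (Additive pruning with collapse at equality).** A penalty $0\le\lambda<\infty$ is fixed without using the outcomes. If $\mathcal S_w$ is empty, set $F_w(y)=0$ and $P_w(y)=\varnothing$. Otherwise, with $s$ the winner at $w$,

$$
M_w(y)=G_s(y)-\lambda+F_{sL}(y)+F_{sR}(y),\qquad
F_w(y)=\max\{0,M_w(y)\},
\tag{3}
$$

$$
P_w(y)=
\begin{cases}
\{s\}\cup P_{sL}(y)\cup P_{sR}(y),&M_w(y)>0,\\
\varnothing,&M_w(y)\le0.
\end{cases}
\tag{4}
$$

The final tree is $\widehat P(y)=P_{\rm root}(y)$.

The subtree of $\widehat H(y)$ at a reached node $w$ is $H_w(y)$. Thus (3) is the usual bottom-up pass on the grown tree, and (4) is the top-down reconstruction. We call $M_w$ the *margin*; Nakamura denotes it by $V_w^H$.

### 3.2 Selection events, tests and intervals

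Fix a feasible path $\gamma=\{s_0,\ldots,s_k\}$. This means that $s_j\in\mathcal S_{w_j}$, where $w_0$ is the root and $w_{j+1}$ is a child of $s_j$. The *target* is $\star=s_k$, and $v,d,\eta$ denote its quantities in (1). Set

$$
T(y)=\eta^{\mathsf T}y,\qquad Z(y)=y-vT(y),\qquad
\theta=\eta^{\mathsf T}\mu,\qquad \omega=\sigma/d.
\tag{5}
$$

The parameter $\theta$ is the GLS interaction coefficient of the target split. Since $\eta^{\mathsf T}v=1$, the map $y\mapsto(Z,T)$ is a bijection onto $\eta^\perp\times\mathbb R$, with inverse $(z,t)\mapsto z+vt$. By (1), $G_\star=d^2T^2$.

We treat events as sets of outcome vectors. The *section* of an event $E$ at $z\in\eta^\perp$ is $E[z]=\{t:z+vt\in E\}$. Define

$$
E^{\rm grow}=\{y:\gamma\subseteq\widehat H(y)\},\qquad
E^{\rm ret}=\{y:\gamma\subseteq\widehat P(y)\},\qquad
J(z)=E^{\rm ret}[z].
$$

By (2), $y\in E^{\rm grow}$ means that each $s_j$ wins at $w_j$. By (4), $y\in E^{\rm ret}$ means that, in addition, every $M_{w_j}(y)$ is positive.

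**Definition 1 (Completions and threshold).** For $j<k$, let $b_j$ be the child of $s_j$ other than $w_{j+1}$. Let $b_k$ and $b_{k+1}$ be the children of $\star$. These are the *hanging nodes*. For every $y\in\mathbb R^n$, put

$$
H_\gamma(y)=\gamma\cup\bigcup_{i=0}^{k+1}H_{b_i}(y),\qquad
P_\gamma(y)=\gamma\cup\bigcup_{i=0}^{k+1}P_{b_i}(y),
\tag{6}
$$

$$
a_j(y)=\sum_{i=j}^{k-1}G_{s_i}(y)+\sum_{i=j}^{k+1}F_{b_i}(y)-(k-j+1)\lambda,
\qquad
\delta_\gamma(y)=\max_{0\le j\le k}\{-a_j(y)\}.
\tag{7}
$$

On $\eta^\perp$, these are the completions and threshold of Nakamura (2026b, Definition 1 and equations (13)–(15)). Here they are defined on all of $\mathbb R^n$. The tree maps and pruning values arise from the polynomials $G_s$ by finitely many sums and comparisons. Consequently they, and the events above, are Borel measurable.

Let $\phi_\omega$ be the $N(0,\omega^2)$ density. When $J(Z)$ has positive Lebesgue measure, define

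$$
U_a=\frac{\int_{J(Z)\cap(-\infty,T]}\phi_\omega(x-a)\,dx}
{\int_{J(Z)}\phi_\omega(x-a)\,dx},\qquad a\in\mathbb R.
\tag{8}
$$

For a null value $\theta_0$ and a level $0<\alpha<1$, the procedure reports

$$
p_{\theta_0}=2\min\{U_{\theta_0},1-U_{\theta_0}\},\qquad
\mathcal C=\{a:\alpha/2\le U_a\le1-\alpha/2\}.
\tag{9}
$$

## 4 Theoretical analysis

One lemma supports the three theorems, which are numbered as in Nakamura (2026b). All proofs are in Appendix A.

### 4.1 Weighted orthogonality

Every split whose score enters Definition 1 has a residual that is $W$-orthogonal to $v$. We use this fact in the following form, which involves no selection event.

**Lemma 1 (Dependence on $Z$ alone).** *Under Assumptions 2 and 3, for every $y\in\mathbb R^n$, each of $H_\gamma$, $P_\gamma$ and $\delta_\gamma$ takes the same value at $y$ and at $Z(y)$.*

### 4.2 Retained-path event and truncation set

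**Theorem 1 (Exact survival threshold).** *Under Assumptions 2 and 3,*

$$
E^{\rm ret}=E^{\rm grow}\cap\{d^2T^2>\delta_\gamma(Z)\}.
\tag{10}
$$

*Hence, for every $z\in\eta^\perp$,*

$$
J(z)=E^{\rm grow}[z]\cap\{t:d^2t^2>\delta_\gamma(z)\}.
\tag{11}
$$

*The last set is $\mathbb R$, $\mathbb R\setminus\{0\}$ or $\{t:|t|>\sqrt{\delta_\gamma(z)}/d\}$ according as $\delta_\gamma(z)$ is negative, zero or positive.*

These identities hold at every outcome vector, including ties in growth or pruning.

### 4.3 Selective tests and confidence intervals

We allow an arbitrary further restriction on $Z$. This adds nothing to the proof and will cover full-tree conditioning. The retained-path statement is the case $\mathcal A=\eta^\perp$.

**Theorem 2 (Exact conditional inference).** *Under Assumptions 1–3, let $\mathcal A\subseteq\eta^\perp$ be Borel, and suppose that $E=E^{\rm ret}\cap\{Z\in\mathcal A\}$ has positive probability. For almost every $z$ under the law of $Z$ given $E$, the set $J(z)$ has positive measure and*

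$$
T\mid(Z=z,\,E)\ \sim\ N(\theta,\omega^2)\text{ restricted to }J(z).
\tag{12}
$$

*The following hold given $(Z=z,E)$ for these $z$, and also given $E$ alone:*

1. *$U_\theta$ is uniform on $(0,1)$.*
2. *If $\theta=\theta_0$, then $p_{\theta_0}\le\alpha$ with probability exactly $\alpha$.*
3. *$\theta\in\mathcal C$ with probability exactly $1-\alpha$.*

**Corollary 1 (Finite endpoints).** *Almost surely on $E$, the equations $U_a=1-\alpha/2$ and $U_a=\alpha/2$ have unique finite solutions, and $\mathcal C$ is the closed interval between them.*

### 4.4 Equivalence with full-tree conditioning

Fix a labeled final tree $P\supseteq\gamma$ and a grown tree $H\supseteq P$. Put

$$
\begin{aligned}
E_P&=\{\widehat P=P\},&
\mathcal A_P&=\{z\in\eta^\perp:P_\gamma(z)=P\},\\
E_{H,P}&=\{\widehat H=H,\ \widehat P=P\},&
\mathcal A_{H,P}&=\{z\in\eta^\perp:H_\gamma(z)=H,\ P_\gamma(z)=P\}.
\end{aligned}
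$$

All four sets are Borel because the tree maps are measurable.

**Theorem 3 (Factorization and equality of sections).** *Under Assumptions 2 and 3, for $K=P$ and for $K=(H,P)$,*

$$
E_K=E^{\rm ret}\cap\{Z\in\mathcal A_K\}.
\tag{13}
$$

*For every $z\in\eta^\perp$, the section $E_K[z]$ equals $J(z)$ if $z\in\mathcal A_K$ and is empty otherwise. In particular, $E_K[Z(y)]=J(Z(y))$ for every $y\in E_K$.*

*If Assumption 1 also holds and $E_K$ has positive probability, all conclusions of Theorem 2 hold with $E=E_K$. On $E_K$, the pivot, $p$-value and interval in (8)–(9) equal those computed from the section of $E_K$.*

## 5 Discussion

The proof shows where each assumption is needed. The survival inequality $G_\star(y)>\delta_\gamma(y)$ comes from the additive recursion alone and holds for arbitrary real scores. The common basis and diagonal weights enter through Lemma 1, which makes the threshold a function of $Z$. Gaussian sampling with the matching covariance supplies a normal $T$ independent of $Z$.

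The statistical scope is that of the original result. The covariance must be known, the penalty must be fixed, and each guarantee concerns one selected contrast. Nakamura (2026b) also gives a causal interpretation of $\theta$ and an extension to other fixed families of subtrees. Those supplementary propositions are neither used nor reproved here.

## Appendix A. Proofs of the main results

### A.1 Proof of Lemma 1

*Step 1: orthogonality.* Let $r$ and $s$ be splits such that $R_r$ lies in one child region of $s$ or is disjoint from $R_s$. Then $v_s$ agrees on $R_r$ with some $m\in\operatorname{col}[B,A]$. In the disjoint case, take $m=0$. In the nested case, $v_s$ is a combination of $A\odot h_s$, $h_s$, $A$ and the columns of $B$ on $R_r$; there $h_s$ is constant, and $B$ contains an intercept. Since $W$ is diagonal and $v_r$ vanishes off $R_r$, the normal equations for $v_r$ give

$$
v_r^{\mathsf T}Wv_s=\sum_{i:X_i\in R_r}W_{ii}\,v_{r,i}\,m_i=0.
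$$

*Step 2: equal inputs.* The rules (2)–(4), started at a node, read only scores of candidates at or below that node. Hence (6)–(7) depend on $y$ only through a fixed collection of scores $G_r(y)$: those of $s_0,\ldots,s_{k-1}$, and those of all candidates at or below the hanging nodes.

Step 1 applies, in one order or the other, to each such $r$ and $\star$. If $r=s_j$ with $j<k$, then $R_\star$ lies in a child region of $r$. If $r$ is at or below $b_k$ or $b_{k+1}$, then $R_r$ lies in a child region of $\star$. Otherwise the two regions are disjoint. Thus $v_r^{\mathsf T}Wv=0$. Since $y-Z(y)$ is a multiple of $v$, (1) gives $G_r(y)=G_r(Z(y))$ for the whole collection. ∎

### A.2 Proof of Theorem 1

*Step 1: sum the recursion at one outcome vector.* Fix $y\in E^{\rm grow}$ and suppress it from the notation. Write $M_j=M_{w_j}$ and $N_j=\max\{0,-M_j\}$, so that $F_{w_j}=M_j+N_j$. By (3) and (7),

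$$
M_k=G_\star+a_k,\qquad
M_i-M_{i+1}=a_i-a_{i+1}+N_{i+1}\quad(i<k).
$$

Adding these equations from index $j$ onward gives

$$
\boxed{\;M_j=G_\star+a_j+\sum_{i=j+1}^{k}N_i\qquad(0\le j\le k).\;}
\tag{A.1}
$$

If every $M_j$ is positive, then every $N_i$ is zero, so every $G_\star+a_j$ is positive. If every $G_\star+a_j$ is positive, then so is every $M_j$, because $N_i\ge0$. Therefore

$$
E^{\rm ret}=E^{\rm grow}\cap\{y:G_\star(y)>\delta_\gamma(y)\}.
$$

*Step 2: change coordinates.* We have $G_\star=d^2T^2$, and Lemma 1 gives $\delta_\gamma(y)=\delta_\gamma(Z(y))$. This proves (10). Setting $y=z+vt$ gives (11), and the three forms of the last set follow from $d>0$. ∎

### A.3 Proof of Theorem 2

Since $V\eta=v/d^2$, we have $T\sim N(\theta,\omega^2)$ and $\operatorname{Cov}(Z,T)=\sigma^2V\eta-\omega^2v=0$. The jointly Gaussian $Z$ and $T$ are therefore independent. Let $\nu$ be the law of $Z$. Because $E=\{Z\in\mathcal A,\ T\in J(Z)\}$, the law of $(Z,T)$ given $E$ is proportional to

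$$
\mathbf 1\{z\in\mathcal A\}\,\mathbf 1\{t\in J(z)\}\,\phi_\omega(t-\theta)\,dt\,\nu(dz).
$$

Its $z$-marginal is proportional to $\mathbf 1\{z\in\mathcal A\}\,q(z)\,\nu(dz)$, where $q(z)=\int_{J(z)}\phi_\omega(t-\theta)\,dt$. This marginal gives no mass to $\{q=0\}$, and division by $q(z)$ yields (12).

The law (12) has a continuous distribution function, whose value at $T$ is $U_\theta$. So $U_\theta$ is uniform given $(Z=z,E)$ and, after averaging over $z$, given $E$. The remaining claims follow from

$$
\{p_\theta\le\alpha\}=\{U_\theta\notin(\alpha/2,1-\alpha/2)\},\qquad
\{\theta\in\mathcal C\}=\{U_\theta\in[\alpha/2,1-\alpha/2]\}.\qquad∎
$$

### A.4 Proof of Corollary 1

Almost surely on $E$, we have $0<U_\theta<1$. Hence $J=J(Z)$ has positive measure on both sides of $T$. Cancelling common factors in (8) gives

$$
\frac{1-U_a}{U_a}
=\frac{\int_{J\cap(T,\infty)}e^{a(x-T)/\omega^2}\phi_\omega(x)\,dx}
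{\int_{J\cap(-\infty,T)}e^{a(x-T)/\omega^2}\phi_\omega(x)\,dx}.
$$

Let $a$ run from $-\infty$ to $\infty$. By dominated and monotone convergence, the numerator increases continuously and strictly from $0$ to $\infty$. The denominator likewise decreases from $\infty$ to $0$. Thus $U_a$ decreases continuously and strictly from $1$ to $0$, which proves the claim. ∎

### A.5 Proof of Theorem 3

Let $y\in E^{\rm ret}$. Every $s_j$ wins and has positive margin, so writing out (2) and (4) at $w_0,\ldots,w_k$ gives exactly the unions in (6). With Lemma 1,

$$
\widehat H(y)=H_\gamma(y)=H_\gamma(Z(y)),\qquad
\widehat P(y)=P_\gamma(y)=P_\gamma(Z(y)).
$$

For such $y$, membership in $E_K$ is therefore equivalent to $Z(y)\in\mathcal A_K$. Also $E_K\subseteq E^{\rm ret}$, because $\gamma\subseteq P$. This proves (13), and the statements about sections follow from $Z(z+vt)=z$.

Theorem 2 with $\mathcal A=\mathcal A_K$ gives the conditional guarantees. Finally, on $E_K$ the two sections at $Z$ are the same set, so they give the same quantities in (8)–(9). ∎

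## Appendix B. Further structural results

### B.1 Relation to existing selective tree inference

Several ingredients are taken from earlier work. Step 1 of Section A.1 is the restriction argument of Nakamura (2026b, Lemma 1), and Definition 1 extends that paper's definitions to all outcome vectors. Expressing survival by one inequality per path node goes back to Neufeld et al. (2022, Section 4.2). As Nakamura notes, their Appendix D also establishes off-path constancy for regression trees. Cost-complexity pruning is due to Breiman et al. (1984). Section A.3 is the Gaussian conditioning argument of Lee et al. (2016). The monotonicity in Section A.4 is also known (Lee et al., 2016, Lemma A.1; Kivaranovic and Leeb, 2021, Lemma A.2).

Read from the target to the root, (3) is the waiting-time recursion of Lindley (1952). Identity (A.1) is the familiar decomposition of a reflected walk into its free increments and accumulated reflection, the discrete form of the construction of Skorokhod (1961). We have not seen it applied to the pruning event.

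The table compares the present proof with the two routes in Nakamura (2026b). Numbers in the two middle columns refer to that paper. All three proofs use weighted orthogonality and Gaussian conditioning.

| Task | Main route (Appendix A) | Envelope route (Propositions B.2–B.3) | Present proof |
|---|---|---|---|
| Fix the off-path growth | Induction on depth, comparing two constructions at two outcomes (Lemma 2) | The same Lemma 2 | One function with equal inputs (Section A.1) |
| Find the threshold | Induction in the hanging subtrees, a backward pass for each implication, and a check at equality | Optimality of the recursion (Proposition 1), classification by first collapsed node, and a tie clause | The sum (A.1) |
| Identify the final tree | Upward, downward and path inductions (Lemma 3) | Ranking of the subtrees that retain the target | Substitution in (4) |
| Condition on the full tree | Transfer of the conditional law by absolute continuity | Reuse of the main route's Gaussian argument | A case of Theorem 2 |

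### B.2 Thresholds from the fitted tree

**Corollary B.1 (Score minus smallest margin).** *Under Assumptions 2 and 3, every $y\in E^{\rm ret}$ satisfies*

$$
\delta_\gamma(Z(y))=G_\star(y)-\min_{0\le j\le k}M_{w_j}(y).
$$

*Proof.* On $E^{\rm ret}$, the terms $N_i$ in (A.1) vanish, so $-a_j=G_\star-M_j$. Maximize over $j$ and apply Lemma 1. ∎

Pruning has already computed the margins. One downward pass that carries their running minimum therefore gives the thresholds of all retained splits, with work linear in the size of the final tree.
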